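# The Computational Threshold of Marginal Density Estimation under Full Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the interaction strength at which marginal estimation becomes intractable for binary models on arc-transitive Cayley graphs of bounded degree. These models have one orbit of variables, one orbit of pairwise factors, and no evidence. Assuming EXP ≠ NEXP, the threshold is the same as for models without symmetry. Yet the problem is not NP-hard unless NP has quasi-polynomial circuits. For the MAP value the characterization is exact: a quasi-polynomial approximation scheme exists if and only if EXP = NEXP. The main tool is a PCP theorem for Cayley graphs of bounded degree.

## Introduction

Large probabilistic models are usually built by repeating a few templates, and repetition creates symmetry. Lifted inference tries to convert this symmetry into speed. Niepert (2013) proposed an explanation of its success in terms of the automorphism group alone. Averaging sample points over orbits reduces the variance, and the remaining bias is controlled by a quotient Markov chain.

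We ask whether symmetry can enlarge the range of parameters in which efficient estimation is guaranteed.

Consider variables $x_v\in\{\pm1\}$ on a $\Delta$-regular graph with $n$ vertices, with distribution

$$P(x)=\frac1Z\exp\Big(h\sum_v x_v-\frac{\beta}{\Delta}\sum_{uv\in E}x_ux_v\Big),\qquad\beta\ge0. \tag{1}$$

For $h=0$ this is the 2-coloring model of Niepert's experiments. On arbitrary graphs, inference is easy for $\beta\le1$, and for every $\beta>1$ it is hard at some degree. Now let the graph be an arc-transitive Cayley graph of constant degree. All variables have the same marginal, and the Rao-Blackwell estimator averages $n$ terms per sample point. Moreover, the whole model is determined by $(\log n)^{O(1)}$ bits, too few to encode a general instance of an NP-hard problem of comparable size.

We show that the threshold is nevertheless $\beta=1$. Above it, marginals cannot be estimated to constant accuracy in quasi-polynomial time unless EXP = NEXP (Theorem 10). Under the randomized form of this assumption, no efficiently simulable Markov chain has a rapidly mixing quotient (Corollary 11). We also show that the small description does have an effect. It rules out NP-hardness unless NP has quasi-polynomial circuits, and it makes the hardness of approximating the MAP value *equivalent* to EXP ≠ NEXP (Theorem 13).

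The difficulty is to make a constraint system symmetric while preserving its gap. Superimposing translated copies destroys solutions, and passing to a symmetric cover creates new ones. We construct a cover together with a local test that forces every good labeling to descend to the original system.

## Background

We fix notation and record two published results.

**Group Theory.** For $S=S^{-1}\subseteq G\setminus\{1\}$, the Cayley graph $\mathrm{Cay}(G,S)$ joins $\gamma$ to $\gamma s$ for $s\in S$. A graph is *arc-transitive* if its automorphisms are transitive on ordered pairs of adjacent vertices. A group is *perfect* if it equals its commutator subgroup. Its nontrivial irreducible representations then have dimension at least 2. Inner products of functions use the uniform probability measure.

A finite group $H$ is *$C$-expanding* if it has a subset $S_H$ of size at most $C$ such that, in every unitary representation,

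$$\max_{g\in H}\|g\varphi-\varphi\|^2\le C\sum_{s\in S_H}\|s\varphi-\varphi\|^2\quad\text{for all }\varphi. \tag{2}$$

Up to constants, this is a spectral gap. It can be checked in the regular representation, so exhaustive search finds $S_H$ in time polynomial in $|H|$.

**Theorem 1** (Kassabov 2007). *The alternating groups $A_n$ are $C$-expanding for an absolute constant $C$.*

We use (2) for *rounding*. Suppose a labeling $\ell$ of a union of cosets $\gamma H$ satisfies $\ell(\gamma s)=\ell(\gamma)$ for all $s\in S_H$, except at $N$ points $\gamma$. Then changing at most $C^2N$ labels makes it constant on cosets. To see this, apply (2) to the indicator of each label and choose the most frequent label in each coset.

A sequence in $\mathbb F_2^m$ is *balanced* if every nontrivial character equals $-1$ on between a quarter and three quarters of its entries. By Hoeffding's inequality and a union bound, balanced sequences of every length at least $16m$ exist.

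**Boolean Functions.** We need the theorem of Friedgut, Kalai, and Naor (2002), in its extension to symmetric summands.

**Theorem 2** (Jendrej, Oleszkiewicz, and Wojtaszczyk 2015). *Let $\xi_1,\dots,\xi_n$ be independent symmetric random variables and let $f$ be $\pm1$-valued. If $\mathbb E(f-\sum_j\xi_j)^2\le\delta$, then $\Pr[f\ne\operatorname{sign}\xi_i]\le C\delta$ for some $i$, where $C$ is absolute.*

**Complexity.** Quasi-polynomial means $2^{(\log n)^{O(1)}}$. EXP, NEXP, and BPEXP denote deterministic, nondeterministic, and bounded-error randomized time $2^{\mathrm{poly}}$.

An input of *Succinct 3SAT* is a Boolean circuit with arguments $u_1,u_2,u_3\in\{0,1\}^{l}$ and $b_1,b_2,b_3\in\{0,1\}$. It is a yes-input if there is a function $A:\{0,1\}^l\to\{0,1\}$ such that every accepted argument has $A(u_j)=b_j$ for some $j$. The problem is NEXP-complete (Papadimitriou and Yannakakis 1986).

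Below, a *reduction* is a deterministic map from such circuits that runs in time $2^{\mathrm{poly}}$. The words *constant* and *bounded*, and the $O$-notation, mean independent of the circuit. A reduction followed by a quasi-polynomial algorithm still takes time $2^{\mathrm{poly}}$.

## Related Work

Automorphism groups have been used for sampling (Niepert 2012; 2013), variational inference (Bui, Huynh, and Riedel 2013), and exact inference when there are few orbits of *assignments* (Niepert and Van den Broeck 2014; Holtzen, Millstein, and Van den Broeck 2019). Group averaging can turn slow mixing into rapid mixing in particular models (Choi 2026).

Lower bounds for relational models (Jaeger 2015; Beame et al. 2015) and circulant graphs (Codenotti, Gerace, and Vigna 1998) use unbounded degree. Those for translation-invariant lattices (Gottesman and Irani 2013) have a vanishing gap per variable. The threshold on general graphs is due to Sly and Sun (2014) and Galanis, Štefankovič, and Vigoda (2016). We know of no published constant-gap lower bound for Cayley graphs of bounded degree.

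Several earlier ideas enter the proofs. Lemma 4 adapts the arithmetization and line test of Babai, Fortnow, and Lund (1991), the zero test of Ben-Sasson and Sudan (2008), and the amplification of Dinur (2007). Lemma 5 follows the semidirect product method of Alon, Lubotzky, and Wigderson (2001). Theorem 7 uses a long code (Bellare, Goldreich, and Sudan 1998), and Lemma 8 a signed analogue of a result of Ellis, Friedgut, and Pilpel (2011). The spectral treatment of graph powers follows Alon et al. (2004). Kunisky (2024) used Boolean vectors near an extreme eigenspace to give evidence of hardness for Ising models. Theorem 13 combines the sampling argument of Alon and Roichman (1994) with the upward separation idea of Hartmanis, Immerman, and Sewelson (1985).

## Symmetric Local Tests

We begin with systems whose number of orbits is polynomial in the circuit size, although their number of variables is exponential.

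**Definition 3.** A *translation system* over $V=\mathbb F_2^m$ with $k$ *types* has variables $x(u,z)\in\Sigma$ for $(u,z)\in[k]\times V$ and a list of *patterns* $(u,v,s,R)$, where $s\in V$ and $R\subseteq\Sigma^2$. A pattern imposes $(x(u,z),x(v,z+s))\in R$ for every $z$. The *defect* is the least fraction of constraints violated by an assignment.

**Lemma 4.** *There is a reduction to translation systems with a fixed alphabet and polynomial $m$ and $k$, in which every type occurs in the list at least once and boundedly often. Yes-inputs have defect zero. No-inputs have defect at least a positive constant.*

To remove the types we need nonabelian groups. Write $U_0^n$ for the sequences in $U^n$ with sum zero.

**Lemma 5.** *Let $U=\mathbb F_2^m$. The group $U_0^n\rtimes A_n$ is perfect for $n\ge5$. If $n\ge32m$ is even, it is $C$-expanding for an absolute constant $C$.*

**Definition 6.** A *Cayley test* on a group $G$ consists of a set $S\subseteq G$ containing $1$, an alphabet $\Lambda$, and a set $\mathcal A\subseteq\Lambda^S$. A labeling $\ell:G\to\Lambda$ *passes at* $\gamma$ if $(\ell(\gamma s))_{s\in S}\in\mathcal A$.

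**Theorem 7.** *There is a reduction to Cayley tests with bounded $|S|$ and $|\Lambda|$ on perfect, $O(1)$-expanding groups. For yes-inputs some labeling passes everywhere. For no-inputs every labeling fails at a positive constant fraction of the group.*

Next we make the variables binary and the test quadratic.

**Lemma 8.** *There is a reduction that outputs a perfect, $O(1)$-expanding group $\Gamma$, a central involution $J$, and a symmetric positive semidefinite operator $(Q\varphi)(g)=\sum_sQ(s)\varphi(gs)$. Its coefficients are rational with bounded support and bounded denominators, and $\sum_s|Q(s)|\le1$. Moreover:*

*(a) For yes-inputs, some $\varphi:\Gamma\to\{\pm1\}$ satisfies $Q\varphi=0$ and $\varphi(gJ)=-\varphi(g)$.*

*(b) For no-inputs, $\langle\varphi,Q\varphi\rangle$ is at least a positive constant for all $\varphi:\Gamma\to\{\pm1\}$.*

Finally we merge all edges into one orbit. Let $T_Y$ be the random walk operator of a regular graph $Y$.

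**Theorem 9.** *For every rational $\alpha\in(1/2,1)$ there is $\delta>0$ with the following property. For every $\zeta>0$ there is a reduction to arc-transitive Cayley graphs $Y$ of bounded degree such that all eigenvalues of $T_Y$ are at least $-\alpha-\zeta$, and:*

*(a) For yes-inputs, $T_Yf=-\alpha f$ for some $\pm1$-valued $f$.*

*(b) For no-inputs, $\langle f,T_Yf\rangle\ge-\alpha+\delta$ for all $\pm1$-valued $f$.*

The cut defined by $f$ contains a fraction $(1-\langle f,T_Yf\rangle)/2$ of the edges, so this is a gap for the maximum cut. The spectral bound lets the gap survive at weak interactions.

## Point Estimation under Full Symmetry

Let $\theta=P(x_v=1)$ in model (1). An algorithm may be given the graph, the multiplication table of its group, and generators of an arc-transitive automorphism group.

**Theorem 10.** *Consider model (1) on $\Delta$-regular arc-transitive Cayley graphs.*

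*(a) If $\beta\le1$, then for all fixed $\Delta$, $h$, and $\varepsilon>0$, the marginal $\theta$ can be computed within $\varepsilon$ in polynomial time.*

*(b) If $\beta>1$ and* EXP ≠ NEXP*, then there are fixed $\Delta$, $h$, and $\varepsilon>0$ for which no quasi-polynomial algorithm does so. The same holds for randomized algorithms if* NEXP ⊄ BPEXP.

Part (a) is classical and needs no symmetry.

The obstacle in (b) is not variance. For one exact sample point, the Rao-Blackwell estimator is $\hat\theta^{\mathtt{rb}}=\frac12+\frac1{2n}\sum_vx_v$. The derivative of $\mathbb E\sum_v x_v$ in $h$ is $\operatorname{Var}\sum_v x_v$, so

$$\int_{-\infty}^{\infty}\mathrm{MSE}[\hat\theta^{\mathtt{rb}}]\,dh=\frac1{2n}.$$

What cannot be removed efficiently is the bias.

**Corollary 11.** *Assume* NEXP ⊄ BPEXP *and take the parameters of the randomized statement in Theorem 10(b). No uniform family of Markov chains with stationary distributions (1) has both quasi-polynomial time per step and quotient chains with quasi-polynomial mixing time.*

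Indeed, $\hat\theta^{\mathtt{rb}}$ is constant on orbits. Its bias is therefore at most $\varepsilon/2$ once the quotient chain is within $\varepsilon/2$ of stationarity (Niepert 2013). Averaging $O(\varepsilon^{-2})$ independent runs would contradict Theorem 10(b).

## The Complexity of Cayley Models

We now explain why exponential-time classes appear. The upper bounds hold even for unbounded degree.

**Definition 12.** A *Cayley model* with parameters $q,B$ consists of a group $\Gamma$ of order $n$, given by its multiplication table, and rational $q\times q$ tables $w_s$ with $\sum_{s\in\Gamma}\max|w_s|\le B$. The score of $x\in[q]^\Gamma$ is
$$\mathrm{sc}(x)=\frac1n\sum_{g,s}w_s(x_g,x_{gs}).$$
The *MAP value* is $\max_x\mathrm{sc}(x)$, and the *free energy* is $\frac1n\log\sum_xe^{n\,\mathrm{sc}(x)}$.

**Theorem 13.** *The following are equivalent.*

*(a)* EXP = NEXP.

*(b) For all fixed $q,B,\varepsilon$, the MAP value of Cayley models can be computed within $\varepsilon$ in quasi-polynomial time.*

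*(c) For all fixed $\Delta,\varepsilon$, the maximum cut fraction of $\Delta$-regular arc-transitive Cayley graphs can be computed within $\varepsilon$ in quasi-polynomial time.*

*Unconditionally, circuits of quasi-polynomial size approximate the MAP value, the free energy, and the marginal of Theorem 10 within any fixed $\varepsilon$. Hence none of these tasks is NP-hard unless NP has such circuits.*

## Discussion

A single orbit of variables and a single orbit of pairwise factors do not extend the range of $\beta$ in which efficient marginal estimation is guaranteed. Symmetry reduces the variance and compresses the model, but neither effect yields an efficient algorithm. Guarantees above the threshold require further structure, such as few orbits of assignments.

The degree in Theorem 10(b) is a large constant depending on $\beta$. We do not locate the threshold for a prescribed small degree, such as $\Delta=3$.

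## Appendix A. Proof of Lemma 4

**A line test.** Let $f:\mathbb F^r\to\mathbb F$, fix degree bounds $d_1,\dots,d_r\le D$, and assume $|\mathbb F|\ge4rD$. Call a point *bad* if, for some $i$, the restriction of $f$ to the line through it in direction $i$ has degree above $d_i$. Put $\eta_0=1/(2+8r(D+1))$. We claim that if a fraction $\eta\le3\eta_0/4$ of the points is bad, then $f$ is within relative distance $4r\eta$ of a polynomial obeying the bounds.

We prove this by induction on $j$ for every flat $U$ in which the first $j$ coordinates are free and the bad fraction satisfies $\eta_U\le\eta_0(1-D/|\mathbb F|)^j$. The case $j=0$ is trivial, and $j=r$ gives the claim.

Slice $U$ along coordinate $j$. Each of the $d_j+1$ slices with the fewest bad points has bad fraction at most $\eta_U/(1-D/|\mathbb F|)$, so induction applies to it. Interpolate the resulting polynomials to a polynomial $p$ on $U$. If a line in direction $j$ obeys its degree bound and $f=p$ on it in the chosen slices, then $f=p$ on the whole line. Hence $N=\{f\ne p\}$ has density $\mu\le\eta_0+4r(D+1)\eta_0=1/2$.

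From a point of $N$ that is not bad, resampling one coordinate leaves $N$ with probability at most $D/|\mathbb F|$. The Efron–Stein inequality gives
$$\mu(1-\mu)\le r\eta_U+r\mu D/|\mathbb F|\le r\eta_U+\mu/4.$$
Thus $\mu\le4r\eta_U$, completing the induction.

**An inverse polynomial gap.** Let $z\in\{0,1\}^r$ list the arguments and gate values of the input circuit. Multiplying the output bit by one consistency factor per gate gives a polynomial $\Phi$ over $\mathbb F_2$, of degree at most $2r+1$, that indicates accepting computations. Let $D=2r+4$, let $|\mathbb F|$ be a sufficiently large power of 2 that is polynomial in $r$, and let $V=\mathbb F^r$.

An assignment specifies functions $Z_i,A_j,B_{j,i},R_i:V\to\mathbb F$ with the following degree bounds. For $Z_i$ the bound is 1 in coordinate $i$ and 0 elsewhere. For $A_j$ it is 1 in the coordinates of $u_j$ and 0 elsewhere. All other bounds are $D$. The check at $z$ tests these bounds on the axis-parallel lines through $z$, tests $Z_i(z+e_i)=Z_i(z)+1$, and tests at $z$ the equations

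$$A_1-A_j=\sum_{i\le l}(Z_{u_{1,i}}-Z_{u_{j,i}})B_{j,i}\quad(j=2,3),$$
$$\Phi(Z)\prod_{j=1}^3(A_j-Z_{b_j})=\sum_{i\le r}(Z_i^2-Z_i)R_i.$$

For a yes-input, take $Z_i=z_i$ and let $A_j$ be the multilinear extension of $A$, evaluated at $u_j$. Polynomial division supplies $B_{j,i}$ and $R_i$.

Conversely, suppose the checks fail on a sufficiently small inverse polynomial fraction of $V$. Replace each function by the nearby polynomial given by the line test. Every equation then holds on more than half of $V$, and hence identically by the Schwartz–Zippel lemma. Thus $Z_i=z_i+c_i$, and after a translation $Z_i=z_i$. The first displayed equation shows that the $A_j$ are one polynomial $A$ in their respective blocks. The second shows that every accepted argument has $A(u_j)=b_j$ for some $j$. Replacing non-Boolean values of $A$ by 0 shows that we have a yes-input.

The check is a single circuit of polynomial size that reads bits at fixed shifts from $z$. Introduce a type for each stored bit, each gate, and each gate's tuple of inputs and output. This gives a translation system with a fixed alphabet, polynomially many patterns, and defect zero or at least $1/\mathrm{poly}$.

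**Amplification.** We use three results of Dinur (2007). Each operation preserves satisfiability.

1. Replace every variable by a constant-degree expander of equality constraints on its occurrences. The graph becomes regular of constant degree, and the defect falls by at most a constant factor.
2. Suppose the graph is regular of constant degree, with loops and a constant two-sided spectral gap. Its $t$-th power has labels that assign values to balls, and one constraint per walk of length $t$. Defect $\delta$ becomes at least $c\sqrt t\min(\delta,1/t)$, with $c>0$ independent of $t$.
3. Encode each label by bits and replace each constraint by a bounded gadget depending only on that constraint. This restores a fixed alphabet and loses a factor independent of $t$.

Make all choices once per orbit and translate them. Since $V$ acts freely, each operation then maps translation systems to translation systems and multiplies the number of patterns by at most a constant.

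Between operations 1 and 2 we must add loops and a $V$-invariant expander with trivial constraints. By repeating the list beforehand if necessary, we may assume that there are $k\ge16m$ types. Take a constant-degree expander on $[k]$ with zero shifts, and add the edges $(u,z)\sim(u,z+t_u)$ for a balanced sequence $(t_u)$. On a function $g(u)\chi(z)$, where $\chi$ is a character, the Dirichlet form is that of $g$ on the expander plus $4\sum_{u:\chi(t_u)=-1}g(u)^2$. If the first term is small, $g$ is nearly constant. For $\chi\ne1$ the second term is then $\Omega(\sum_ug(u)^2)$. So the spectral gap is constant.

For a large constant $t$, each round doubles the defect until it reaches a constant. The number of rounds is logarithmic in the circuit size, so the number of patterns remains polynomial. A final application of operation 1 bounds the occurrences. ∎

## Appendix B. Proof of Lemma 5

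The group $A_n$ is perfect. Commutators of $U_0^n$ with 3-cycles include all vectors with exactly two nonzero entries, and these generate $U_0^n$. So the semidirect product is perfect.

Let $t\in U_0^n$ be a balanced sequence of length $n/2$ written twice, and add $t$ to the set given by Theorem 1. Suppose each of these elements moves $\varphi$ by at most $\varepsilon$. Then all elements of $A_n$ move it by $O(\varepsilon)$, and so do all $A_n$-conjugates $t'$ of $t$. Since $t$ has repeated entries, a random such conjugate is a uniformly random rearrangement.

A nontrivial character of $U_0^n$ has the form $\chi=(\chi_1,\dots,\chi_n)$ with, say, $\chi_1\ne\chi_2$. By balance, exchanging the first two entries of $t'$ changes the sign of $\chi(t')$ with probability at least $3/8$. Hence $\Pr[\chi(t')=-1]\ge3/16$. Decomposing $\varphi$ by characters gives
$$\mathbb E\|t'\varphi-\varphi\|^2\ge\tfrac34\|\varphi-\varphi_0\|^2,$$
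where $\varphi_0$ is its $U_0^n$-invariant part. So every element of $U_0^n$, and hence of the whole group, moves $\varphi$ by $O(\varepsilon)$. ∎

## Appendix C. Proof of Theorem 7

**The group.** Start from Lemma 4. Let $b\ge64(k+m)$ be a multiple of 6, polynomial in the input size and larger than a suitable constant. Define the set of *roles* $I=[k]\times[b]\times\mathbb F_2^2$, and let $W=V\times\mathbb F_2$. The group
$$G=W_0^I\rtimes\mathrm{Alt}(I)$$
acts transitively, on the right, on $\Omega=I\times W$. Permutations move the role, and a vector $w$ adds $w_\rho$ to the points with role $\rho$. Write points as $((u,a,t),z,y)$. We use three subgroups.

- $G_1=V_0^I\rtimes\mathrm{Alt}(I)$, which preserves $y$.
- $G_2=U_0^b\rtimes A_b\le\mathrm{Alt}(I)$, where $U=(\mathbb F_2^2)^k$. Here $A_b$ permutes $a$, and $\xi\in U_0^b$ maps $(u,a,t)$ to $(u,a,t+\xi_a(u))$.
- $G_3=W_0^B\rtimes\mathrm{Alt}(B)$, where $B$ is the set of roles with $t\ne0$.

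Lemma 5 applies to all four groups.

Partition the patterns into boundedly many classes $c$ such that the patterns in a class have the same relation $R_c$, distinct first types, and distinct second types. Extend the map from first to second types to a permutation $\pi_c$ of $[k]$. Let $s_c(u)$ be the shift of the pattern with first type $u$, or zero if there is none. Define
$$g_c:((u,a,t),z,y)\mapsto((\pi_c(u),a,t),z+s_c(u),y).$$
This lies in $G$ because each type is repeated an even number of times. Let $D_c$ be the set of roles whose type is a first type of class $c$. Split $I$ into equal thirds $I_1,I_2,I_3$. For $D\subseteq I$ of even size, let $d_D\in G$ flip $y$ at the roles in $D$.

**The test.** A label is a pair $(f,x)\in\mathbb F_2\times\Sigma$. Put $[D]=f(\gamma)+f(\gamma d_D)$. The test at $\gamma$ requires:

1. $f(\gamma s)=f(\gamma)$ for $s\in S_{G_1}$.
2. $[I]=1$, and exactly one of $[I_1],[I_2],[I_3]$ equals 1.
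3. $x(\gamma s)=x(\gamma)$ for $s\in S_{G_2}$.
4. If $[B]=0$, then $x(\gamma s)=x(\gamma)$ for $s\in S_{G_3}$.
5. For every $c$ with $[D_c]=1$, $(x(\gamma),x(\gamma g_c))\in R_c$.

**Yes-inputs.** Fix $p\in\Omega$ and a solution $x^*$ of the translation system. If $p^\gamma=((u,a,t),z,y)$, set $f(\gamma)=y$ and $x(\gamma)=x^*(u,z)$. Then $[D]$ indicates whether the role of $p^\gamma$ lies in $D$, and all five conditions hold.

For the converse, suppose a labeling fails at a fraction $\delta$ of $G$. Put $\delta'=\delta+1/|I|$. We show that the translation system has defect $O(\delta')$, which proves the theorem.

**Recovering a base point.** Let $Y_i(\gamma)$ be the last coordinate of $(i,0,0)^\gamma$. The vector $Y(\gamma)\in\mathbb F_2^I$ has even weight and identifies the coset $\gamma G_1$. By condition 1 and rounding, there is a function $\varphi$ with $(-1)^f=\varphi(Y)$ outside a fraction $O(\delta)$. For uniform $\gamma$, multiplication by $d_D$ adds to $Y$ the indicator of an independent uniform set of size $|D|$. Condition 2 therefore gives
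$$\mathbb E\,\varphi(Y)\varphi(Y+1_I)\le-1+O(\delta),\qquad \mathbb E\,\varphi(Y)\varphi(Y+1_D)\ge\tfrac13-O(\delta),$$
where $D$ is a random third of $I$.

Characters of $Y$ are indexed by sets $A\subseteq I$ up to complement, so assume $|A|\le|I|/2$. The first inequality puts Fourier weight $O(\delta)$ on even $|A|$, including $A=\emptyset$. In the second, the multiplier of $A$ is $\mathbb E(-1)^{|A\cap D|}$, which equals $1/3$ for $|A|=1$.

For $|A|\ge2$, pair two elements of $A$ with two elements outside $A$. Exchanging the first pair separated by $D$ is a sign-reversing involution. The multiplier is thus at most the probability that neither pair is separated, which is $(5/9)^2+O(1/|I|)<0.32$. Hence all but $O(\delta)$ of the Fourier weight lies on singletons.

Delete the singleton of least weight, which is at most $1/|I|$. The remaining coordinates are independent, so Theorem 2 gives $\varphi=\pm(-1)^{Y_i}$ outside a fraction $O(\delta')$. In other words, there is $p\in\Omega$ such that $f(\gamma)$ is the last coordinate of $p^\gamma$ outside a fraction $O(\delta')$. The boundedly many bits $[D]$ in the test are then correct outside a fraction $O(\delta')$.

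**Descending to $\Omega$.** The elements $\gamma$ for which the role of $p^\gamma$ lies outside $B$ form a union of cosets of $G_3$. By condition 4, we can round $x$ on these cosets. Separately, by condition 3, we can round $x$ on all cosets of $G_2$. Let $N$ be the set where either rounding changes $x$. Its density is $O(\delta')$. Let $G^\rho$ be the set of $\gamma$ for which $p^\gamma$ has role $\rho$, and let $\nu(\rho)$ be the density of $N$ in $G^\rho$.

Fix $\rho=(u_0,a_0,t_0)$ and put $\rho_0=(u_0,a_0,0)$. The stabilizer of any point with role $\rho$ is
$$H_\rho=W_0^{I\setminus\{\rho\}}\rtimes\mathrm{Alt}(I\setminus\{\rho\}).$$
Let $\xi\in U_0^b$ have all entries $t_0$, and choose $\xi'\in U_0^b$ that agrees with it only at $(u_0,a_0)$. This is possible because any number, at least two, of nonzero elements of $\mathbb F_2^2$ can be chosen to sum to zero. The images $B_1,B_2$ of $B$ under $\xi,\xi'$ satisfy
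$$B_1\cup B_2=I\setminus\{\rho\},\qquad|B_1\cap B_2|=2kb+1,\qquad|B_2\setminus B_1|=kb-1.$$

Every even permutation of $B_1\cup B_2$ lies in $\mathrm{Alt}(B_1)\mathrm{Alt}(B_2)\mathrm{Alt}(B_1)$. First move the elements of $B_1$ destined for $B_2\setminus B_1$ into the intersection. Then fill $B_2\setminus B_1$ correctly, and finish within $B_1$. There are spare elements to make the first two factors even, and the third is then even too. Also $W_0^{B_1\cup B_2}=W_0^{B_1}+W_0^{B_2}$. So every $\tau\in H_\rho$ is a product of five elements of $\xi G_3\xi\cup\xi'G_3\xi'$.

Follow this word of 15 letters from a uniform $\gamma\in G^\rho$. Each intermediate element is uniform in $G^\rho$ or in $G^{\rho_0}$, and letters of $G_3$ are applied only at the role $\rho_0\notin B$. The label $x$ cannot change unless the path meets $N$. Therefore
$$\Pr_{\gamma\in G^\rho}[x(\gamma\tau)\ne x(\gamma)]\le16(\nu(\rho)+\nu(\rho_0)).$$
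The map $\rho\mapsto\rho_0$ is four-to-one, so the average over $\rho$ and $\tau$ is $O(\delta')$. For uniform $\tau$, the element $\gamma\tau$ is uniform among those with the same image of $p$. Taking most frequent labels gives $x^*:\Omega\to\Sigma$ with $x(\gamma)=x^*(p^\gamma)$ outside a fraction $O(\delta')$.

Finally, fixing $(a,t,y)$ splits $\Omega$ into copies of the translation system, with at least $|\Omega|/2$ constraints in total. By condition 5, $x^*$ violates $O(\delta'|\Omega|)$ of them. In some copy it violates a fraction $O(\delta')$. ∎

## Appendix D. Proof of Lemma 8

**Linear equations.** Take the test of Theorem 7. Give each $\gamma\in G$ a row vector $a(\gamma)\in\{\pm1\}^r$. Its entries are a reference bit $o$, a bit $a_v$ for each $v\in\mathcal A$, and at least one padding bit, chosen so that $r\ge6$ is even and bounded. The *basic equations* at $\gamma$ require the padding bits to equal $o$, and

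$$\sum_v(a_v+o)(\gamma)=2o(\gamma), \tag{3}$$
$$\sum_{v:\,v_s=c}(a_v+o)(\gamma)=\sum_{v:\,v_1=c}(a_v+o)(\gamma s)\qquad(s\in S,\ c\in\Lambda). \tag{4}$$

Equation (3) says that exactly one $v$ has $a_v=o$. Label $\gamma$ by its entry $v_1$. If the equations hold throughout $\gamma S$, then by (4) this labeling passes at $\gamma$. Conversely, a labeling that passes everywhere gives a solution with $o=1$.

**One orbit.** Let $F$ be the group of signed $r\times r$ permutation matrices with an even permutation and an even number of minus signs. It has bounded order, is perfect by Lemma 5, and contains $J=-\mathrm{Id}$. So $\Gamma=G\times F$ is perfect and $O(1)$-expanding.

For $\varphi:\Gamma\to\mathbb R$ put $M(\gamma)=r\,\mathbb E_{w\in F}[\varphi(\gamma,w)w]$. At $(\gamma,z)$ impose the equation $\varphi(\gamma,z)=\operatorname{tr}(z^{-1}M(\gamma))$. Impose also the basic equations at $\gamma$, with $a(\cdot)$ replaced by the first row of $z^{-1}M(\cdot)$. Since
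$$z^{-1}M(\gamma s)=r\,\mathbb E_w[\varphi(\gamma s,zw)w],$$
these equations have the form $q_j\varphi=0$ for boundedly many right convolutions $q_j$. Their supports, coefficients, and denominators are bounded. Let $Q$ be $\sum_jq_j^*q_j$ times a sufficiently small rational constant.

For a yes-input put $\varphi(\gamma,z)=\sum_jz_{1j}a_j(\gamma)$. The matrix entries are orthogonal functions on $F$ with squared norm $1/r$. So $M(\gamma)$ has first row $a(\gamma)$ and all other rows zero, which proves (a).

For (b), let $\varphi$ be $\pm1$-valued. Call $\gamma$ *clean* if all equations hold at $(\gamma,z)$ for every $z$. Each row of $M(\cdot)$ then satisfies the basic equations at $\gamma$. Moreover, $\sum_i\epsilon_iM(\gamma)_{i,\pi(i)}=\pm1$ for all even permutations $\pi$ and even sign vectors $\epsilon$.

Square this identity. The characters $\epsilon_i\epsilon_j$ with $i<j$ are distinct and nontrivial, so exactly one of the entries $M(\gamma)_{i,\pi(i)}$ is nonzero, and it is $\pm1$. Any two cells in different rows and columns lie on a common even permutation. The support of $M(\gamma)$ is therefore one full row or one full column. A column would violate a padding equation or (3).

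Thus, at clean $\gamma$, the sum of the rows of $M(\cdot)$ is a $\pm1$ vector satisfying the basic equations. The associated labeling passes wherever all of $\gamma S$ is clean. For a no-input, a constant fraction of $G$ is consequently not clean. Each nonzero value of $q_j\varphi$ is bounded away from zero because the denominators are bounded. This proves (b). ∎

## Appendix E. Proof of Theorem 9

**A random walk.** Take $\Gamma,J,Q$ from Lemma 8 and put $\eta=(1-\alpha)/2$. Define a symmetric probability measure $\mu$ on $\Gamma$ by adding the following masses.

- Put mass $\alpha$ on $J$.
- Put mass $\eta|Q(s)|$ on $s$ if $Q(s)>0$, and on $sJ$ if $Q(s)<0$.
- Spread the remaining mass, at least $\eta$, uniformly over $(S_\Gamma\cup S_\Gamma^{-1})\{1,J\}$.

Let $T=\sum_s\mu(s)R_s$, where $R_s$ is right translation. Call a function odd or even according to its sign under $R_J$. On odd functions, $T=-\alpha+\eta Q$. On even functions, $T\succeq2\alpha-1\ge0$. Hence $T\succeq-\alpha+\eta Q$ on all functions. By expansion, $T$ has norm at most $1-\kappa$ on functions of mean zero, for a constant $\kappa>0$.

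**Tensor powers.** Let $\mathcal H$ be the space of functions $\sum_if_i(g_i)$ on $\Gamma^L$ with all $f_i$ odd. The eigenvalues of $T^{\otimes L}$ are at least $-\alpha$ on $\mathcal H$. On $\mathcal H^\perp$ they are at least $-\alpha(1-\kappa)$, because a negative eigenvalue there involves an odd factor and another nonconstant factor.

Suppose a $\pm1$-valued $f$ has $\langle f,T^{\otimes L}f\rangle\le-\alpha+2\delta$. Its squared distance from $\mathcal H$ is then $O(\delta)$. The summands of its projection are independent and symmetric. By Theorem 2, $f$ agrees with some $\pm1$-valued $\varphi(g_i)$ outside a fraction $O(\delta)$. Hence
$$\eta\langle\varphi,Q\varphi\rangle\le\alpha+\langle\varphi,T\varphi\rangle=O(\sqrt\delta).$$
For a no-input this is impossible when $\delta$ is a small constant, independent of $L$. Fix such a $\delta$.

**One orbit of arcs.** Let $L$ be a multiple of the denominators of $\mu$. Let $S_L\subseteq\Gamma^L$ consist of the sequences in which every $s$ occurs exactly $\mu(s)L$ times. This set is closed under inversion and omits the identity. Coordinate permutations are group automorphisms acting transitively on it. So $Y=\mathrm{Cay}(\Gamma^L,S_L)$ is arc-transitive, and its degree is bounded when $L$ is.

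We show that $\|T_Y-T^{\otimes L}\|\to0$ as $L\to\infty$, uniformly in the input. Decompose the functions on $\Gamma^L$ orthogonally according to the set $D$ of coordinates in which they have mean zero, being constant in the others. Both operators preserve each summand.

If $|D|\le L^{1/3}$, comparing sampling with and without replacement bounds the difference by $|D|^2/L\le L^{-1/3}$.

If $|D|>L^{1/3}$, then $T^{\otimes L}$ has norm at most $(1-\kappa)^{|D|}$. To bound $T_Y$, put $T_\omega=\sum_s\mu(s)\omega_sR_s$ for complex numbers $\omega_s$ of modulus one. Let $v$ be a unit vector in a nontrivial irreducible representation $\rho$, of dimension $d\ge2$. With $s,s'$ drawn independently from $\mu$,
$$\|T_\omega v\|^4\le\mathbb E|\langle\rho(s)v,\rho(s')v\rangle|^2=\big\|\mathbb E\,\rho(s)vv^*\rho(s)^*\big\|_{\mathrm{HS}}^2\le\frac1d+(1-\kappa)^2\Big(1-\frac1d\Big).$$
The last step uses Schur's lemma: conjugation has no invariant vectors among the traceless matrices. Thus $\|T_\omega\|\le1-\kappa'$ on functions of mean zero, for a constant $\kappa'>0$.

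Let $p_L$ be the probability that $L$ independent draws from $\mu$ form an element of $S_L$. These counts are the most likely ones, so $p_L\ge(L+1)^{-|\operatorname{supp}\mu|}$. Averaging over independent uniform phases gives
$$T_Y=p_L^{-1}\,\mathbb E_\omega\Big[\prod_s\omega_s^{-\mu(s)L}\;T_\omega^{\otimes L}\Big].$$
The norm of $T_Y$ on the summand is therefore at most $p_L^{-1}(1-\kappa')^{L^{1/3}}$, which tends to zero.

Choose a bounded $L$ with $\|T_Y-T^{\otimes L}\|\le\min(\zeta,\delta)$. This gives the eigenvalue bound and (b). For (a), take $f(g)=\varphi(g_1)$ with $\varphi$ from Lemma 8(a). The first coordinate of a uniform element of $S_L$ has law $\mu$, so $T_Yf=-\alpha f$. ∎

## Appendix F. Proof of Theorem 10

**(a)** The total influence on a variable is at most $\Delta\tanh(\beta/\Delta)<1$. By Dobrushin's comparison theorem (Georgii 2011, Chapter 8), the effect of a boundary condition on $\theta$ decays exponentially with its distance. Exact inference in a ball of constant radius suffices.

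**(b)** Choose a rational $\alpha\in(1/2,1)$ with $\alpha\beta>1$, and take $\delta$ from Theorem 9. Let $\mathrm{Ent}(t)$ be the entropy of a $\pm1$ variable with mean $t$. Since $\alpha\beta>1$, the function $\psi(t)=\mathrm{Ent}(t)+\alpha\beta t^2/2$ attains its maximum $\Psi$ at exactly two points $\pm t_*$, where $t_*>0$.

For a graph $Y$ from Theorem 9 and $m:Y\to[-1,1]$, put
$$\mathcal F(m)=\mathbb E\,\mathrm{Ent}(m)-\tfrac\beta2\langle m,T_Ym\rangle=\mathbb E\,\psi(m)-\tfrac\beta2\langle m,(T_Y+\alpha)m\rangle.$$
For a yes-input, $\mathcal F(t_*f)=\Psi$.

Take $\zeta=\varepsilon_1/\beta$, with $\varepsilon_1$ to be chosen. Suppose a no-input has $\mathcal F(m)\ge\Psi-\varepsilon_1$. The eigenvalue bound gives $\mathbb E\psi(m)\ge\Psi-2\varepsilon_1$. Hence $\|m-t_*\operatorname{sign}m\|=o(1)$ as $\varepsilon_1\to0$, uniformly in $Y$. Theorem 9(b) now yields
$$t_*^2\delta-o(1)\le\langle m,(T_Y+\alpha)m\rangle\le2\varepsilon_1/\beta.$$
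Since $\delta$ does not depend on $\zeta$, this fails for a small constant $\varepsilon_1$. So no-inputs have $\max\mathcal F<\Psi-\varepsilon_1$.

Replace each vertex of $Y$ by $b$ copies and each edge by a complete bipartite graph. The result is the arc-transitive Cayley graph $\mathrm{Cay}(\Gamma^L\times\mathbb Z_b,S_L\times\mathbb Z_b)$. Let $\Phi(h)=\frac1n\log Z$ for model (1) on this graph.

Group the assignments by the means $m$ of the sets of copies. At $h=0$, each has log-weight $-\frac\beta2n\langle m,T_Ym\rangle$. There are $(b+1)^{n/b}$ possible $m$, and a set of copies realizes a feasible mean $t$ in between $e^{b\,\mathrm{Ent}(t)}/(b+1)$ and $e^{b\,\mathrm{Ent}(t)}$ ways. Therefore $\Phi(0)=\max\mathcal F+o(1)$ as $b\to\infty$, uniformly in $Y$. For a large constant $b$, the value $\Phi(0)$ separates yes-inputs from no-inputs by $\varepsilon_1/2$.

It remains to recover $\Phi(0)$ from marginals. By transitivity, $\Phi'(h)=2\theta(h)-1$, and this is nondecreasing in $h$. Comparing each assignment with the all-plus assignment gives
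$$0\le\Phi(h)-(h-\beta/2)\le\log(1+e^{2\beta-2h}).$$
So $\Phi(h_0)$ is known to any fixed accuracy for a large constant $h_0$. A Riemann sum over a fixed finite set of rational fields in $[0,h_0]$ then determines $\Phi(0)$ within $\varepsilon_1/8$, provided the marginals are known within a small constant $\varepsilon$.

Only finitely many pairs $(\Delta,h)$ occur. If each had a quasi-polynomial algorithm, Succinct 3SAT would lie in EXP. If each had a randomized one, it would lie in BPEXP. ∎

## Appendix G. Proof of Theorem 13

The cut fraction is the score of a Cayley model, so (b) implies (c). By Theorem 9, (c) implies (a).

**Compression.** The score is the normalized quadratic form of $\sum_sR_s\otimes w_s$, evaluated at the indicator vector of $x$. Sample $M$ elements $s$ with probabilities proportional to $\max|w_s|$, and divide each sampled table by its probability. The resulting $nq\times nq$ matrices have the correct mean and norm at most $qB$. By the matrix Hoeffding inequality (Tropp 2012), for some $M=O(\log n)$ their average is within $\varepsilon/4$ of the mean in operator norm with positive probability.

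Exhaustive search finds such a sample in quasi-polynomial time. Round its tables to multiples of $\varepsilon/4$. Every score has changed by at most $\varepsilon/2$, and hence so have the MAP value and the free energy.

The new model is a disjoint union of copies of a model on the subgroup generated by the sample. Number this subgroup by breadth-first search from the identity, using the sampled elements in order. The *code* of the model lists the resulting $M$ permutations and $M$ tables. It depends only on the isomorphism type of the subgroup with its generating tuple, and on the tables.

There are $2^{O(\log^3n)}$ groups of order at most $n$ (Pyber 1993). So the set $\mathcal C_n$ of codes of all such groups, tuples, and rounded tables has size $2^{O(\log^3n)}$. Membership in $\mathcal C_n$ is decidable in time polynomial in $n$.

A lookup table on $\mathcal C_n$ gives the claimed circuits. For the models of Theorem 10 we use the $\Delta$ generators themselves, without sampling or rounding, so the code also determines $\theta$.

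**(a) implies (b).** Regard codes as integers with $\mathrm{poly}(n)$ bits. Let $\mathcal K$ be the set of tuples $(n,a,r,\tau)$, written in binary, such that some code in $\mathcal C_n$ is congruent to $r$ modulo $a$ and has MAP value at least $\tau$. Guessing the code and an assignment shows that $\mathcal K\in$ NEXP, and hence $\mathcal K\in$ EXP.

Fix a code $c$. Its differences from the other codes have at most $\mathrm{poly}(n)|\mathcal C_n|$ prime factors in total. So, for a suitable constant $C$, some prime $a\le2^{C\log^3n}$ distinguishes $c$ from all of them. It follows that $c$ has MAP value at least $\tau$ if and only if $(n,a,c\bmod a,\tau)\in\mathcal K$ for every $a\le2^{C\log^3n}$.

These are quasi-polynomially many queries of polylogarithmic length, and each takes quasi-polynomial time. Trying the multiples $\tau$ of $\varepsilon/2$ in $[-B-\varepsilon,B+\varepsilon]$ gives the MAP value within $\varepsilon$. ∎
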